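# An Unconditional Limit on Tractable Lower Bounds for Constrained Decentralized Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Bitar bound the minimum cost of a constrained decentralized control problem in two steps. They enlarge the information structure until it is partially nested, and they relax the resulting convex problem to a conic program. We determine, up to logarithmic factors, how far the second step can be improved when the disturbance trajectory is uniform on an $n$-dimensional ellipsoid. Say that a lower bound has *contraction factor* $\kappa$ if it is always at least half the optimal cost obtained by enforcing the constraints only on the ellipsoid shrunk by $\kappa$. For partially nested problems with $m$ linear constraints, the Lin–Bitar bound has factor exactly $n+2$, and a small modification has factor $O(\sqrt{n\log 2m})$. Our main result is that, for an absolute constant $C$, no deterministic polynomial-time algorithm attains the factor $\sqrt n/(\log n)^C$. This holds even for dynamically decoupled subsystems, two time periods and $m\le n^2$. It uses no unproved hypothesis such as $\mathrm P\ne\mathrm{NP}$. Attaining $n^{1/2-\varepsilon}$ is EXP-hard.

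## I. Introduction

A decentralized control problem with linear dynamics, convex cost, polyhedral constraints and partially nested information can be written as a convex program [1], [2]. That program is infinite-dimensional, so in practice one computes a suboptimal policy and compares its cost with a lower bound. Lin and Bitar [1] obtain such a bound for elliptically contoured disturbances, using the affine dual policies of [3], [4]. Richer dual policies are available [5]. One would like to know how much they, or any other tractable method, can gain in the worst case.

Existing complexity results do not settle this. The classical hardness theorems for teams [6], [7] concern finite action sets, where the design problem is nonconvex. For convex adjustable problems, NP-hardness [8] and conditional hardness within nearly logarithmic factors [9] are known. Square-root lower bounds are known for the performance of affine policies [10], [11], but they do not limit other methods. Closest in technique is the theorem of Kalai, Raz and Rothblum [12] that the no-signaling value of a multi-prover game, an exponentially large linear program, is EXP-hard to approximate; see also [13].

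This note considers the partially nested problems of [1], for which the information relaxation loses nothing. The conic bound of [1] turns out to be the cost of the best affine policy that is safe on a shrunken disturbance set. We therefore measure any lower bound by the amount of shrinking it needs.

*Summary of Results:* Let the disturbance trajectory be uniform on an ellipsoid of dimension $n$, and let there be $m$ constraints. The bound of [1] shrinks the ellipsoid by $n+2$ (Proposition 1). No deterministic polynomial-time method can reduce this to $\sqrt n/(\log n)^C$ (Theorem 1). The proof embeds an exponentially long computation in a convex team problem, in a way that survives a large change in the size of the disturbance set, and then applies the time hierarchy theorem. The factor $O(\sqrt{n\log 2m})$ is attainable (Theorem 2), so the limit is sharp up to logarithmic factors when $m\le n^2$. We know of no earlier unconditional approximation threshold for a convex decentralized control problem.

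*Notation:* We write $[K]=\{1,\dots,K\}$, and $x_S$ for the subvector of $x$ indexed by $S$. The Euclidean norm is $\|\cdot\|$, its unit ball is $\mathbb B$, and $\|\cdot\|_2$ is the $\mathcal L^2$ norm. A real function on $\{0,1\}^L$ has the Fourier expansion $f=\sum_{A\subseteq[L]}\hat f(A)\chi_A$, where $\chi_A(y)=\prod_{j\in A}(-1)^{y_j}$.

## II. Problem Formulation

### A. System Model

The system in [1] is linear, runs for $T$ periods, and is divided into subsystems. An information graph specifies which outputs each controller sees. The expectation of a convex quadratic cost is minimized subject to $m$ linear inequalities, which must hold almost surely. We assume that the information structure is partially nested. By [1, Sec. III], the problem is then equivalent to the static team problem

$$
\begin{aligned}
\text{minimize}\quad & \mathbf E\big[(1,w,u)^{\mathsf T}R\,(1,w,u)\big]\\
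\text{subject to}\quad & u_i=\gamma_i(P_iw)\quad\text{for all } i,\\
& s:=b+F_ww+F_uu\ge0\quad\text{a.s.}
\end{aligned}\tag{1}
$$

Here $w\in\mathbb R^n$ is the disturbance trajectory, $R\succeq0$, and $s$ has $m$ entries. The policies $\gamma_i$ are Borel functions, and the scalar inputs $u_i$ are square-integrable. The optimal value is denoted by $J^*$.

We call an instance *decoupled* if $T=2$, the information graph has only self-loops, and each subsystem has the form

$$
x_i(0)=0,\qquad x_i(t+1)=u_i(t),\qquad y_i(t)=(x_i(t),H_i\xi(t)).
$$

Such an instance is partially nested and satisfies Assumptions 1 and 3 of [1]. Its disturbance trajectory is $w=(\xi(0),\xi(1))$, and $u_i(0)$ is a function of $H_i\xi(0)$.

### B. Disturbance Model

In [1], the disturbance is elliptically contoured and its support is an ellipsoid. We use coordinates in which $w$ is spherically symmetric with support $\mathbb B$, and put $\sigma^2=\mathbf E[w_1^2]$. For the uniform distribution, $\sigma^2=1/(n+2)$. In all statements about algorithms, $w$ is uniform on $\mathbb B$ and the data are rational numbers written in binary.

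### C. Accuracy of a Lower Bound

For $0<r\le1$, let $J(r)$ be the value of (1) when $s\ge0$ is required only almost surely on the event $\|w\|\le r$. The objective is unchanged. Let $J^a(r)$ be the corresponding value over affine policies. Both are nondecreasing in $r$, with $J(r)\le J^a(r)$ and $J(1)=J^*$.

**Definition 1 (Contraction Factor).** A procedure that assigns a value $\underline J\in[0,\infty]$ to each instance has *contraction factor* $\kappa=\kappa(n,m)\ge1$ if, on every instance,

$$
\tfrac12J(1/\kappa)\le\underline J\le J^*.
$$

## III. Preliminaries

### A. The Dual Affine Bound

An affine policy $u=\bar u+Qw$ is admissible if row $i$ of $Q$ lies in the row space of $P_i$ for each $i$. Its slack has the form $s=\bar s+Zw$. Writing $Z_j$ for the rows of $Z$, the slack is nonnegative on $r\mathbb B$ if and only if

$$
r\|Z_j\|\le\bar s_j,\qquad j\in[m].\tag{2}
$$

Let $J^d$ be the conic lower bound of [1, Thm. 2].

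**Proposition 1.** We have $J^d=J^a(\sigma^2)$. The smallest contraction factor of $J^d$ is $1/\sigma^2$, which is $n+2$ for uniform disturbances.

*Proof of Proposition 1:* In our coordinates, the matrices in [1, Thm. 2] are $W=I$ and $M=\operatorname{diag}(1,\sigma^2I)$. Its objective is the cost of an affine policy, and its conic constraint is (2) with $r=\sigma^2$. Thus $J(\sigma^2)\le J^a(\sigma^2)=J^d\le J^*$.

For sharpness, take one input that observes nothing, the cost $u^2$, and the constraint $u\ge w_1-\sigma^2$. Then $J^d=0$, whereas $J(r)=(r-\sigma^2)^2>0$ for $r>\sigma^2$. ∎

### B. Exponential Time

EXP is the class of languages decidable deterministically in time $2^{\operatorname{poly}(\nu)}$ on words of length $\nu$. We use two standard facts [14].

**Fact 1 (Time Hierarchy).** Some language in EXP is not decidable deterministically in time $2^{O(\nu)}$.

**Fact 2 (Succinct Circuits).** Let $\mathscr L\in\mathrm{EXP}$. For each word $\omega$ of length $\nu$, there is a NAND circuit with $M=2^k$ wires, $k=\operatorname{poly}(\nu)$, whose wire values

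$$
c_0=0,\qquad c_t=1-c_{i(t)}c_{j(t)}\quad(1\le t<M)
$$

satisfy $c_{M-1}=1$ if and only if $\omega\in\mathscr L$. The indices $i(t),j(t)<t$ are computable from $(\omega,t)$ in time $\operatorname{poly}(\nu)$.

## IV. A Limit on All Tractable Relaxations

**Theorem 1 (Unconditional Hardness).** Consider decoupled instances with uniform disturbance and $m\le n^2$, in which some constant input satisfies all constraints strictly on $\mathbb B$.

(i) For each fixed $\varepsilon\in(0,\frac12)$, it is EXP-hard under polynomial-time reductions to distinguish $J^*=0$ from $J(n^{-1/2+\varepsilon})\ge1$.

(ii) There is an absolute constant $C$ such that no deterministic polynomial-time algorithm distinguishes, for all sufficiently large $n$, between $J^*=0$ and $J\big((\log n)^C/\sqrt n\big)\ge1$.

Consequently, every nonnegative lower bound computable in deterministic polynomial time equals zero on infinitely many instances with $J((\log n)^C/\sqrt n)\ge1$. Replacing $\frac12$ in Definition 1 by any other positive number would not avoid this limit.

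For the rest of this section, fix $\mathscr L\in\mathrm{EXP}$. The first lemma turns membership in $\mathscr L$ into a question about a secret bit $x_1$. Either the bit can be hidden from each of several observers, or they can recover it by adding their outputs.

**Lemma 1.** From a word $\omega$, one can compute in polynomial time an integer $M$ in binary, polynomials $Q_1,\dots,Q_E\in\mathbb F_2[x_1,\dots,x_K]$ of degree at most two, and a family $\mathcal S$ of subsets of $[K]$, with the following properties. Let $V\subseteq\{0,1\}^K$ be the common zero set of the $Q_e$.

(i) If $\omega\in\mathscr L$, there is a random $x\in V$ such that $\mathbf E[(-1)^{x_1}g(x_S)]=0$ for every $S\in\mathcal S$ and every real function $g$.

(ii) If $\omega\notin\mathscr L$, there are functions $g_S:\{0,1\}^S\to[-4M,4M]$ such that

$$
\Big|\sum_{S\in\mathcal S}g_S(x_S)-(-1)^{x_1}\Big|\le\tfrac14\qquad\text{for all }x\in V.
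$$

The proof is in Appendix A. It follows a computation through random evaluations of a low-degree extension, an idea from [15] and [12]. It keeps the whole history of the computation, as Bennett does [16], so that each step is reversible. Reversibility is what makes the estimate in (ii) two-sided.

The functions $g_S$ are exponentially large, and their sum is controlled only on $V$. A disturbance in a large ball cannot be confined to encodings of $V$, and exponentially large penalties for leaving $V$ would destroy the gap in radius. The second lemma makes the sum bounded everywhere.

**Definition 2 (Light Sets).** Let integers $D<\ell$ and sets $U_{S,i}\subseteq[L]$ be given, for $S\in\mathcal S$ and $i\in[\ell]$. For $A\subseteq[L]$, put

$$
I_S(A)=\{i\in[\ell]:A\not\subseteq U_{S,i}\}.
$$

We call $A$ *$S$-light* if $|I_S(A)|\le D$. Let $\mathcal F_S$ be the span of the $\chi_A$ over all $S$-light sets $A$.

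Subsets of light sets are light. Hence $\mathcal F_S$ contains every function of $y_A$ whenever $A$ is $S$-light.

**Lemma 2.** From $\omega$, one can compute in polynomial time a 3-CNF formula $\varphi$ in variables $y_1,\dots,y_L$, a family $\mathcal S$, integers $D<\ell$, and sets $U_{S,i}$, with the following properties.

(i) If $\omega\in\mathscr L$, there is a random satisfying assignment $y$ such that $\mathbf E[(-1)^{y_1}f(y)]=0$ for every $S\in\mathcal S$ and $f\in\mathcal F_S$.

(ii) If $\omega\notin\mathscr L$, there are $h_S\in\mathcal F_S$ whose sum $h$ satisfies $|h|\le\frac54$ on all of $\{0,1\}^L$, and $(-1)^{y_1}h(y)\ge\frac34$ at every satisfying assignment.

The proof is in Appendix B. It uses the verifiable secret sharing of [17], [18] and the random opening of views from [19]. The relation between secrecy and bounded low-degree approximation is studied in [20]. We now build the control problem.

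**Proposition 2.** There is a polynomial $q$ with positive integer coefficients for which the following holds. Given a word $\omega$ of length $\nu$ and a perfect square $d$, one can construct in time $\operatorname{poly}(\nu,d)$ a decoupled instance with uniform disturbance, $n\ge d$ and $m\le q(\nu)d$. It has a strictly feasible constant input, and:

(i) if $\omega\notin\mathscr L$, then $J^*=0$;

(ii) if $\omega\in\mathscr L$, then $J(r)\ge1$ whenever $q(\nu)/\sqrt n\le r\le1$.

*Proof of Proposition 2:* Apply Lemma 2, and let $\varphi$ have $\mu$ clauses. Write the literal "$y_j=\beta$" as $(j,\beta)$. Set

$$
\theta=\frac{3L}{\sqrt d},\qquad \eta=\frac1{|\mathcal S|\,2^L(D+1)\,\ell^D}.
$$

Let $\xi(0)=(w^1,\dots,w^d)$, where each *copy* $w^a=(w_0^a,\dots,w_L^a)$ lies in $\mathbb R^{L+1}$. Neither $\xi(1)$ nor $u(1)$ enters the cost or the constraints. The full disturbance trajectory has dimension $n=2d(L+1)$.

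One controller observes nothing and chooses a number $z$. The cost is $z^2$. Each copy $a$ has the following scalar controllers, where we omit the superscript $a$:

- $\lambda_{j,\beta}$, for $j\in[L]$ and $\beta\in\{0,1\}$, observes only $w_j-\beta w_0$;
- $v_{S,i}$, for $S\in\mathcal S$ and $i\in[\ell]$, observes $w_0$ and the $w_j$ with $j\in U_{S,i}$;
- $\pi_k$, for $k\in[\mu]$, and $c_{S,t}$, for $S\in\mathcal S$ and $0\le t\le D$, observe the whole copy.

The constraints in each copy are

$$
\lambda_{j,\beta}\ge0\ \text{ for all }(j,\beta),\qquad \pi_k\le\lambda_{j,\beta}\ \text{ for each literal }(j,\beta)\text{ of clause }k,\tag{3}
$$

$$
\Big|v_{S,i}-\sum_{t=0}^Dc_{S,t}\,i^t\Big|\le\eta\theta z\qquad(S\in\mathcal S,\ i\in[\ell]),\tag{4}
$$

$$
w_0\le2(-1)^\beta\sum_Sc_{S,0}+7\Big(\lambda_{1,\beta}+\sum_k\pi_k\Big)\qquad(\beta=0,1).\tag{5}
$$

The copies share the budget

$$
\frac1d\sum_{a=1}^d\sum_{j,\beta}\lambda^a_{j,\beta}\le\theta(1+z).\tag{6}
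$$

There are $d\cdot\operatorname{poly}(\nu)$ linear inequalities. The constant input with $\lambda=1$, $\pi=c=v=0$ and $z$ large satisfies all of them strictly on $\mathbb B$.

*The case $\omega\notin\mathscr L$.* Take $z=0$ and $\lambda_{j,\beta}=|w_j-\beta w_0|$. Let $\pi_k$ be the minimum of $\lambda_{j,\beta}$ over the literals of clause $k$. Then (3) holds. So does (6), since its left side is at most $(3L/d)\sum_a\|w^a\|\le\theta$ on $\mathbb B$.

Let $y_j$ be the value of $\beta$ that minimizes $|w_j-\beta w_0|$, with ties resolved to $0$. It is a function of $(w_0,w_j)$, and the triangle inequality gives

$$
\lambda_{j,1-y_j}\ge|w_0|/2.\tag{7}
$$

Define the inputs $c_{S,t}$ by the polynomial identity

$$
\sum_{t=0}^Dc_{S,t}X^t=|w_0|\sum_{A\ S\text{-light}}\hat h_S(A)\,\chi_A(y)\prod_{i\in I_S(A)}\Big(1-\frac Xi\Big),
$$

and let $v_{S,i}$ be the value of this polynomial at $X=i$. Only the terms with $A\subseteq U_{S,i}$ survive there, so $v_{S,i}$ uses only its own observations. Thus (4) holds, and $\sum_Sc_{S,0}=|w_0|h(y)$.

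It remains to check (5). If $y$ satisfies $\varphi$ and $y_1=\beta$, its right side is at least $\frac32|w_0|$. Otherwise, (7) gives $\lambda_{1,\beta}+\sum_k\pi_k\ge|w_0|/2$, and the right side is at least $(-\frac52+\frac72)|w_0|=|w_0|$. All these inputs are bounded on $\mathbb B$, so $J^*=0$.

*The case $\omega\in\mathscr L$.* Suppose that $J(r)<1$. Then some policy with $|z|<1$ satisfies (3)–(6) at Lebesgue-almost every point of $r\mathbb B$. Put $\Delta=r/(2\sqrt{L+1})$. Given a base point $w^\circ$, let $w(a,y)$ be obtained by adding $\Delta(1,y)$ to copy $a$ of $w^\circ$.

There are finitely many pairs $(a,y)\in[d]\times\{0,1\}^L$. We can therefore choose $w^\circ$, with nonnegative entries and $\|w^\circ\|<r/2$, so that the constraints hold at $w^\circ$ and at every $w(a,y)$. By (3) and (6), there is a copy $a$ in which every $\lambda_{j,\beta}$ is at most $2\theta$ at $w^\circ$. Fix that copy, and regard its inputs at $w(a,y)$ as functions of $y$.

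Controller $\lambda_{j,y_j}$ has the same observation at $w(a,y)$ as at $w^\circ$, so its input is at most $2\theta$. If $y$ satisfies $\varphi$, then (3) gives $\pi_k\le2\theta$ for all $k$. Constraint (5) with $\beta=y_1$ now yields

$$
\Delta\le2(-1)^{y_1}\sum_Sc_{S,0}(y)+14(\mu+1)\theta.\tag{8}
$$

We next show that $c_{S,0}$ is close to $\mathcal F_S$. Suppose $A$ is not $S$-light. Since $v_{S,i}$ depends only on the bits in $U_{S,i}$, we have $\hat v_{S,i}(A)=0$ for all $i\in I_S(A)$. By (4), the polynomial $\sum_t\hat c_{S,t}(A)X^t$ has absolute value at most $\eta\theta$ at $D+1$ distinct integers in $[\ell]$. Lagrange interpolation at $X=0$ gives

$$
|\hat c_{S,0}(A)|\le(D+1)\,\ell^D\eta\theta.
$$

Take the expectation of (8) under the distribution in Lemma 2(i). The light Fourier terms contribute zero. By the choice of $\eta$, the others contribute at most $\theta$ in total to $\mathbf E[(-1)^{y_1}\sum_Sc_{S,0}]$. Hence $\Delta\le16(\mu+1)\theta$, which means that

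$$
r\le\frac{96(\mu+1)L\sqrt{L+1}}{\sqrt d}<\frac{136(\mu+1)(L+1)^2}{\sqrt n}.
$$

Choose $q(\nu)$ to dominate both the last numerator and $m/d$. ∎

*Proof of Theorem 1:* For (i), apply Proposition 2 to an arbitrary $\mathscr L\in\mathrm{EXP}$ with $d=q(\nu)^{2\lceil1/\varepsilon\rceil}$. The construction takes polynomial time, $q(\nu)\le n^\varepsilon$, and $m\le d^2\le n^2$.

For (ii), take $\mathscr L$ from Fact 1 and $d=4^\nu$, so that $\log n\ge\nu$. Let $C=1+\deg q$. For all large $\nu$, we have $q(\nu)\le(\log n)^C\le\sqrt n$ and $m\le n^2$. The instance is constructed in time $2^{O(\nu)}$. A polynomial-time algorithm distinguishing the two cases would therefore decide $\mathscr L$ in time $2^{O(\nu)}$, contrary to Fact 1. ∎

**Remark 1 (Scope).** The hard instances have a growing number of controllers and a semidefinite cost, both of which are allowed in [1]. The coefficients in (4) have polynomial bit length but are not polynomially bounded in size. Part (ii) is a worst-case statement about deterministic algorithms. For randomized algorithms, part (i) gives a limit only under the hypothesis $\mathrm{BPP}\ne\mathrm{EXP}$.

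## V. A Matching Conic Relaxation

The exponent $\frac12$ in Theorem 1 cannot be raised. It is attained by the conic program of [1], with a different radius in (2) and a small discount on its value.

**Theorem 2.** Consider problem (1), with $w$ spherically symmetric and having support $\mathbb B$. For $0<\delta\le\frac12$, put

$$
r_\delta=\frac{\sigma^2}{1+\delta}\sqrt{\frac n{2\ln(m/\delta^2)}}.
$$

Then $J^a(r_\delta)/(1+\delta^2)\le J^*$.

The proof is in Appendix C. It combines the linear regression of [1], [4] with the truncation argument behind the level-one inequality [21, Ch. 5].

To evaluate the bound in the bit model, we use the tree construction of Ben-Tal and Nemirovski [22]. Write the Euclidean norm as a binary tree of planar norms. Approximate each planar norm from below, within a factor $1-1/(2n)$, by a maximum of polynomially many rational linear forms. The result is a polyhedral norm between $\frac12\|\cdot\|$ and $\|\cdot\|$, with a lifted linear description of polynomial size.

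Use this norm in (2), with a rational radius in $[r_{1/2}/2,\,r_{1/2}]$. This gives a convex quadratic program whose value $J'$ lies between $J^a(r_{1/2}/4)$ and $J^a(r_{1/2})$. Rational convex quadratic programs can be solved exactly in polynomial time [23]. By Theorem 2, the bound $\frac45J'$ has contraction factor $4/r_{1/2}$. Together with Theorem 1(ii), this proves the following.

**Corollary 1.** For partially nested problems with uniform disturbance, there is a deterministic polynomial-time lower bound with contraction factor $O(\sqrt{n\log2m})$. There is none with contraction factor $\sqrt n/(\log n)^C$ for all large $n$, even on decoupled instances with $m\le n^2$.

For nonclassical information, Theorem 2 can be applied after the information relaxation of [1, Thm. 1]. The result is a valid lower bound, but its accuracy guarantee then refers to the relaxed problem.

## Appendix A: Proof of Lemma 1

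*Construction.* Take the circuit of Fact 2. Let $e$ be the least integer with $2^e\ge8kM$. Let $\mathbb F$ be the field of order $2^{e+1}$, which can be constructed in deterministic polynomial time [24]. Identify $\{0,1\}^e$ with the set $\mathcal A$ of elements whose leading coordinate in a polynomial basis is one. Then $0,1\notin\mathcal A$.

Identify each wire index $t$ with its binary expansion in $\{0,1\}^k\subset\mathbb F^k$. Let $\delta_t$ be the multilinear polynomial that equals one at $t$ and zero elsewhere on $\{0,1\}^k$. The history up to time $t$ is encoded by

$$
H_t=\sum_{t'\le t}c_{t'}\delta_{t'}.
$$

In particular, $H_0=0$.

A *record* is a triple $\rho=(t,\zeta,p)$, where $0\le t<M$, $\zeta\in\mathbb F^k$, and $p\in\mathbb F[X]$ has degree at most $2k$. If $t<M-1$, let $i,j\le t$ be the inputs of wire $t+1$. If $t=M-1$, let $i=j=M-1$. Define

$$
\Gamma(X)=(1-X)i+Xj+X(1-X)\zeta,
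$$

$$
p^+=\begin{cases}p+\big(1-p(0)p(1)\big)\,\delta_{t+1}\circ\Gamma,&t<M-1,\\0,&t=M-1.\end{cases}
$$

For $t<M-1$, the polynomial $\delta_{t+1}\circ\Gamma$ vanishes at $0$ and $1$. The map $p\mapsto p^+$ therefore preserves $p(0)$ and $p(1)$, and so it is injective. It sends $H_t\circ\Gamma$ to $H_{t+1}\circ\Gamma$. Consequently,

$$
p=H_t\circ\Gamma\iff p^+=H_{t+1}\circ\Gamma\qquad(t<M-1).\tag{9}
$$

For $\alpha\in\mathcal A$, put

$$
v_0=(t,\Gamma(\alpha),p(\alpha)),\qquad v_1=(t+1\bmod M,\ \Gamma(\alpha),\ p^+(\alpha)).
$$

Consider bit strings $(x_1,\beta,\rho,\alpha,v)$, where $x_1$ and $\beta$ are single bits. Call such a string *valid* if

- $v=v_\beta$;
- $x_1=\beta\oplus\alpha_1\oplus\dots\oplus\alpha_e$;
- $p(0)=1$ whenever $t=M-1$.

Validity is checked by a circuit of polynomial size. After appending its gate values to the string, validity becomes a system of quadratic equations over $\mathbb F_2$. These are the $Q_1,\dots,Q_E$. The family $\mathcal S$ consists of the bit positions of the $e+2$ views

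$$
(\alpha,v),\qquad(\rho,\alpha),\qquad(\beta,\rho,\alpha_{[e]\setminus\{l\}})\quad(l\in[e]).\tag{10}
$$

*Proof of (i).* Draw $t,\zeta,\alpha,\beta$ independently and uniformly, and set $p=H_t\circ\Gamma$. Since $c_{M-1}=1$, this defines a valid string.

For fixed $t$ and $\alpha$, the point $\Gamma(\alpha)$ is uniform on $\mathbb F^k$. Given $\alpha$, both $v_0$ and $v_1$ therefore have the law of $(t,z,H_t(z))$, with $t$ and $z$ independent and uniform. Thus $\beta$ is independent of the first view in (10). It is also independent of the second view. Finally, $\alpha_l$ is independent of the view that omits it. In each case, $x_1$ is uniform given the view.

*Proof of (ii).* Define

$$
\Phi(t,z,a)=-2t+2M\cdot\mathbf 1[a\ne H_t(z)],\qquad\phi_\beta(\rho)=\mathbf E_\alpha\Phi(v_\beta).
$$

We claim that the record of every valid string satisfies

$$
|\phi_0-\phi_1-2|\le4kM/2^e\le\tfrac12.\tag{11}
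$$

Distinct polynomials of degree at most $2k$ agree on at most a fraction $2k/2^e$ of $\mathcal A$. For $t<M-1$, statement (9) leaves two possibilities. Either both indicators vanish identically, or both have mean in $[1-2k/2^e,1]$. Each possibility gives (11).

For $t=M-1$, we have $p(0)=1\ne c_{M-1}$, so $p\ne H_t\circ\Gamma$. Then $\phi_0\in[2-4kM/2^e,\,2]$ and $\phi_1=0$, which again gives (11).

Let $\chi(\alpha)=\prod_l(-1)^{\alpha_l}$. For fixed $(\beta,\rho)$ and uniform $\alpha$, put

$$
\Delta_l=\mathbf E[\Phi(v_\beta)\mid\alpha_1,\dots,\alpha_l]-\mathbf E[\Phi(v_\beta)\mid\alpha_1,\dots,\alpha_{l-1}].
$$

Flipping $\alpha_l$ changes the sign of both $\Delta_l$ and $\chi$, so their product does not depend on $\alpha_l$. We may therefore assign to the views (10) the respective functions

$$
\chi(\alpha)\Phi(v),\qquad-\tfrac12\chi(\alpha)(\phi_0+\phi_1),\qquad-\chi(\alpha)\Delta_l.
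$$

Each is bounded by $4M$ in absolute value. Since $\sum_l\Delta_l=\Phi(v_\beta)-\phi_\beta$, their sum on a valid string is

$$
\chi(\alpha)\Big(\phi_\beta-\frac{\phi_0+\phi_1}2\Big)=(-1)^{x_1}\,\frac{\phi_0-\phi_1}2.
$$

The result follows from (11). ∎

## Appendix B: Proof of Lemma 2

*Construction.* Start from Lemma 1, and include the polynomials $x_j^2-x_j$ among the $Q_e$. Choose a polynomially bounded integer $D\ge256\ln(8M|\mathcal S|)$, and let $\ell=8D$. Fix distinct nonzero elements $a_1,\dots,a_\ell$ of a field $\mathbb K$ of characteristic two and polynomial size.

We consider strings made of $\ell$ *packets*. Packet $i$ lists, in binary, the coefficients of polynomials $f_{ij}\in\mathbb K[Y]$ of degree at most $2D$, one for each $j\in[K+E]$. The constant coefficients $f_{1j}(0),\dots,f_{\ell j}(0)$ are the *shares* of $j$. A *conflict* is either

- a singleton $\{i\}$ with $Q_e(f_{i1}(0),\dots,f_{iK}(0))\ne a_if_{i,K+e}(0)$ for some $e$, or
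- a pair $\{i,i'\}$ with $f_{ij}(a_{i'})\ne f_{i'j}(a_i)$ for some $j$.

For $j\in[K]$, at most one polynomial $p$ of degree at most $2D$ satisfies $p(a_i)=f_{ij}(0)$ for at least $6D$ indices $i$, since two such polynomials would agree at $4D$ points. Let $\tilde x_j=p(0)$ if this polynomial exists and $p(0)\in\{0,1\}$. Otherwise let $\tilde x_j=0$. Thus $\tilde x_j$ depends only on the shares of $j$.

*Claim.* If some set $G$ of at least $6D$ indices contains no conflict, then $\tilde x\in V$.

To prove this, choose $G_0\subseteq G$ of size $2D+1$. Let $\tau_{i'}$ be the interpolation weights for which $f(0)=\sum_{i'\in G_0}\tau_{i'}f(a_{i'})$ whenever $\deg f\le2D$. Put $p_j^*=\sum_{i'\in G_0}\tau_{i'}f_{i'j}$. For every $i\in G$,

$$
f_{ij}(0)=\sum_{i'\in G_0}\tau_{i'}f_{ij}(a_{i'})=\sum_{i'\in G_0}\tau_{i'}f_{i'j}(a_i)=p_j^*(a_i).
$$

Hence $Q_e(p_1^*,\dots,p_K^*)-Xp_{K+e}^*$ has at least $6D$ roots. Its degree is at most $4D$, so it is zero. Evaluating at zero shows that $(p_1^*(0),\dots,p_K^*(0))$ satisfies all the equations. This vector is therefore Boolean, lies in $V$, and equals $\tilde x$. The claim follows.

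The variables of $\varphi$ are the packet bits, one further bit $y_1$, and auxiliary gate values. The formula states that there is no conflict and that $y_1=\tilde x_1$. It has polynomial size, because in the absence of conflicts $\tilde x_1$ is obtained by interpolation. Every conflict-free string extends to a satisfying assignment.

Let $U_{S,i}$ consist of the bits of all packets other than $i$, together with the bits of all shares of indices in $S$. A set is then $S$-light exactly when it is contained in the union of those shares and at most $D$ packets.

*Proof of (i).* Draw $x$ as in Lemma 1(i). For $j\in[K]$, independently draw a uniform polynomial $p_j$ of degree at most $D$ with $p_j(0)=x_j$. Set $p_{K+e}=Q_e(p_1,\dots,p_K)/X$, which is a polynomial because $x\in V$.

For each $j\in[K+E]$, independently draw a *lift* of $p_j$. This is a uniform symmetric polynomial $B_j(X,Y)$ of degree at most $2D$ in each variable with $B_j(X,0)=p_j(X)$. Lifts exist, as $p_j(X)+p_j(Y)-p_j(0)$ is one. Put $f_{ij}(Y)=B_j(a_i,Y)$. The resulting string has no conflict, and $\tilde x=x$. Extend it to a satisfying assignment $y$.

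Fix $I\subseteq[\ell]$ with $|I|\le D$. We first show that, given all the $p_j$, the law of the packets in $I$ depends only on the values $p_j(a_i)$ with $i\in I$. Suppose that $p$ and $p'$ have degree at most $2D$ and agree at these points. Write $p'-p=\psi g$, where $\psi(X)=\prod_{i\in I}(1-X/a_i)$. Adding

$$
\psi(X)\psi(Y)\big(g(X)+g(Y)-g(0)\big)
$$

is a bijection from the lifts of $p$ to the lifts of $p'$. It leaves the restriction to $X=a_i$ unchanged for each $i\in I$, which proves the assertion.

The values $p_{K+e}(a_i)$ are determined by $p_1(a_i),\dots,p_K(a_i)$. For $j\in[K]\setminus S$, the values $(p_j(a_i))_{i\in I}$ are independent and uniform, whatever $x$ is. Consequently, given $x$, the joint law of the shares of $S$ and the packets in $I$ depends only on $x_S$.

It follows that $\mathbf E[f(y)\mid x]$ is a function of $x_S$ for every $f\in\mathcal F_S$. Since $y_1=x_1$, Lemma 1(i) gives the result.

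*Proof of (ii).* Let $I$ contain each index of $[\ell]$ independently with probability $1/16$. Its mean size is $D/2$, so $\mathbf P(|I|\le D)\ge\frac12$. Define

$$
\Psi(y)=\mathbf P\big(I\text{ contains no conflict of }y\ \big|\ |I|\le D\big),\qquad h_S(y)=\Psi(y)\,g_S(\tilde x_S).
$$

The function $\Psi$ is an average of functions that each depend on at most $D$ packets. Hence $h_S\in\mathcal F_S$.

If $\tilde x\in V$, then $|h|\le\frac54$ by Lemma 1(ii). If $y$ satisfies $\varphi$, then $\tilde x\in V$, $\Psi=1$ and $y_1=\tilde x_1$, so $(-1)^{y_1}h\ge\frac34$.

Finally, suppose that $\tilde x\notin V$, and take a maximal family of disjoint conflicts. It has more than $D$ members, since otherwise at least $6D$ uncovered indices would contradict the claim. Each member lies in $I$ with probability at least $1/256$, and these events are independent. Therefore $\Psi\le2\exp(-D/256)$, and

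$$
|h|\le8M|\mathcal S|\exp(-D/256)\le1.\qquad∎
$$

## Appendix C: Proof of Theorem 2

Let $u$ be feasible for (1), with slack $s$. We construct an affine policy that satisfies (2) at $r_\delta$ and costs at most $1+\delta^2$ times as much.

Set $Q=\mathbf E[uw^{\mathsf T}]/\sigma^2$. Changing the sign of the component of $w$ in $\ker P_i$ preserves both its law and $u_i$. Hence row $i$ of $Q$ lies in the row space of $P_i$. The slope of the resulting slack is $Z=\mathbf E[sw^{\mathsf T}]/\sigma^2$.

To choose the constant term, define

$$
g(w)=\Big(\frac1{2m}\sum_j\frac{s_j(w)^2+s_j(-w)^2}{\|s_j\|_2^2}\Big)^{1/2},\qquad\psi=\frac{1+\delta g}{1+\delta\,\mathbf Eg},
$$

omitting slacks that vanish almost surely. The function $g$ is even, with $\mathbf E[g^2]\le1$ and $\mathbf E[gs_j]\ge\|s_j\|_2/\sqrt{2m}$. Thus $\mathbf E\psi=1$, $\mathbf E[\psi w]=0$ and $\mathbf E[\psi^2]\le1+\delta^2$. Take $\bar u=\mathbf E[\psi u]$. Then $\bar s=\mathbf E[\psi s]$, and

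$$
(1+\delta)\bar s_j\ge\mathbf Es_j+\frac{\delta\|s_j\|_2}{\sqrt{2m}}.\tag{12}
$$

The even moments of a coordinate of a uniform point on the unit sphere are at most those of $\mathcal N(0,1/n)$. The same is true of $w_1$, so Chernoff's bound gives $\mathbf P(w_1>x)\le e^{-nx^2/2}$ for $x\ge0$. Put $\tau=\sqrt{2\ln(m/\delta^2)/n}$. Since $n\tau^2\ge2$,

$$
\mathbf E(w_1-\tau)_+^2\le e^{-n\tau^2/2}\int_0^\infty2xe^{-n\tau x}\,dx=\frac{2\delta^2}{m(n\tau)^2}\le\frac{\delta^2\tau^2}{2m}.
$$

For any unit vector $v$, nonnegativity of $s_j$, the Cauchy–Schwarz inequality and (12) give

$$
\mathbf E[s_j\,v^{\mathsf T}w]\le\tau\,\mathbf Es_j+\|s_j\|_2\,\|(w_1-\tau)_+\|_2\le\tau(1+\delta)\bar s_j.
$$

Thus $\sigma^2\|Z_j\|\le\tau(1+\delta)\bar s_j$, which is (2) at $r_\delta$.

To compare costs, split $\zeta=R^{1/2}(1,w,u)$ into its even and odd parts $\zeta_e$ and $\zeta_o$, as functions of $w$. Under the affine policy, this vector becomes

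$$
\mathbf E[\psi\zeta_e]+\sigma^{-2}\,\mathbf E[\zeta_ow^{\mathsf T}]\,w.
$$

The second term has mean zero and is the orthogonal projection of $\zeta_o$ onto the linear functions. The new cost is therefore at most

$$
(1+\delta^2)\,\mathbf E\|\zeta_e\|^2+\mathbf E\|\zeta_o\|^2\le(1+\delta^2)\,\mathbf E\|\zeta\|^2.
$$

Taking the infimum over feasible $u$ completes the proof. ∎
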